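# Sharp Thresholds for Sparse Feature Selection in Arbitrary Communication-Restricted Networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** The samples of an $s_0$-sparse linear model in dimension $p$ are spread over a network of arbitrary topology, and every link has its own bit budget. We determine the smallest coefficient size at which the causal features can be selected, including its leading constant, in the regime where each client has a non-negligible signal-to-noise ratio. There is one threshold for almost full recovery and one for exact recovery. Both are explicit functions of the cuts of the network, and in general they depend on a whole chain of nested cuts. The converse applies to interactive protocols with arbitrary coding at intermediate nodes. The matching algorithm needs neither a server nor knowledge of the signal strength. It passes candidate features from client to client, and drops a candidate when its evidence is too weak for the cut it must cross next. When every node holds data and every link carries $\tilde O(1)$ bits, the topology enters only through the degree sequence.

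**Index Terms:** Distributed Learning, Sparse Feature Selection, Network Topology, Communication Cost, Sharp Threshold.

## I. Introduction

High-dimensional data are often collected by machines that cannot pool them. Sensors talk only to their neighbors, and the laboratories of one institute share a faster connection than two institutes do. Such systems have links of very different capacities, and many have no central server.

Feature selection then faces two difficulties. A single client has too few samples to separate the causal features from the rest. The links are also too slow to carry even one bit per feature. Barghi, Najafi and Motahari [1] addressed this situation for a star: each client thresholds a debiased LASSO estimate, and a server takes a majority vote. Their work leads to a broader question. Given a network and its link budgets, exactly how weak a feature can be found, and by which scheme?

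This paper answers that question. Let $\beta$ be the smallest nonzero coefficient magnitude and $\sigma$ the noise level. A client with $n_v$ samples has normalized signal strength
$$\mu_v=\frac{\beta}{\sigma}\sqrt{\frac{n_v}{2\log p}},\tag{1}$$
and it succeeds alone when $\mu_v>1$. Let $z_v$ be the $z$-score of a feature at client $v$, divided by $\sqrt{2\log p}$. About $p^{1-\|z_S\|^2}$ null features look as convincing as this one to a small group $S$ of clients. One therefore expects the feature to get out of $S$ only if the links leaving $S$ can carry that many indices.

We prove that this counting rule gives the exact threshold. A feature can be selected, in essence, when some client satisfies the rule for *every* cut around it. The scores are random, so a large network can succeed through a few clients whose scores are unusually high. Table I lists some consequences.

**Table I.** Critical value of $\mu_v$ for equal sample sizes, with $s_0=p^{\gamma+o(1)}$. In the second row, $g$ is fixed and $\gamma<\kappa<1$. In the last two rows, $N=p^\alpha$, $\alpha+\delta<1$, and $s_0$ is polylogarithmic.

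| Network | Bits per link | Almost full recovery | Exact recovery |
|---|---|---|---|
| One machine (known) | none | $1$ | $1+\sqrt\gamma$ |
| Clique of $g$ clients | $p^\kappa$ | $\max\{g^{-1/2},\sqrt{1-\kappa}\}$ | add $\sqrt{\gamma/g}$ |
| Star or ring | $\tilde O(1)$ | $1-\sqrt\alpha$ | the same |
| Connected $p^\delta$-regular graph | $\tilde O(1)$ | $\sqrt{1-\delta}-\sqrt\alpha$ | the same |

### A. Related Works

The closest results are sufficient conditions for a star. Amiraz, Krauthgamer and Nadler [2] showed for sparse normal means that about $p^{(1-\mu)^2}$ voting clients suffice, and they asked whether their tradeoff is optimal. Fonseca and Nadler [3] obtained guarantees of this form for regression by lowering the voting threshold of [1]. Greedy and quantile variants appear in [4], [5].

The lower bounds of Shamir [6] and Braverman et al. [7] give orders of magnitude and do not depend on topology. Topology-dependent bounds for functions such as set disjointness are known up to polylogarithmic factors [9], [10]. That precision cannot distinguish the rows of Table I. Sharp centralized thresholds are studied in [11], [12]. We know of no earlier sharp threshold for general networks.

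Several ingredients are borrowed. The converse uses the Hellinger decomposition of [7], [8]. Our new step there is to choose the partition of the network *after* the causal column has been drawn. Extreme sets come from connectivity augmentation [15], and routing by duality and ball growing follows multicommodity flow theory [16]. The algorithm combines sample splitting as in [12], a residual statistic like that of [14], Fisher's method of combining tests, and successive elimination as in [13]. The convex hull of Section V parallels the solution of the generalized random energy model [17].

Section II states the main theorem, and Section III gives the algorithm. Section IV proves the theorem. Section V evaluates it on specific networks, and Section VI concludes.

## II. Problem Setting and Main Results

The network is a connected undirected graph $(V,E)$. A set $\mathcal C\subseteq V$ of $N$ *clients* holds data, and the other nodes are *relays*. Independently of the others, client $v$ observes
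$$Y_v=X_v\theta^*+\omega_v,\qquad \omega_v\sim\mathcal N(0,\sigma^2I_{n_v}),$$
where $X_v$ has i.i.d. $\mathcal N(0,\Sigma)$ rows independent of $\omega_v$. The support $T$ of $\theta^*$ has size $1\le s_0\le p/2$, and $|\theta_j^*|\ge\beta$ on $T$. The quantities $\Sigma,\sigma,s_0$ are known. The eigenvalues of $\Sigma$ lie in $[1/M,M]$, and the features are scaled so that $(\Sigma^{-1})_{jj}=1$. Here $M\ge2$ is a fixed integer. We let $p\to\infty$, and everything else may depend on $p$.

A *protocol* runs for at most $p^{2M}$ synchronous rounds. In each round, a node sends each neighbor a possibly empty bit string. This string may depend on the node's data, the messages it has received, and private and public coins. On every input, link $e$ carries at most $b_e$ bits in total. For an output $\hat T$, put $\mathbf{FP}=|\hat T\setminus T|$ and $\mathbf{TP}=|\hat T\cap T|$. Our algorithm delivers $\hat T$ to all nodes, while the converse applies even if only one node needs it.

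For $S\subseteq V$, let $b(\partial S)$ be the total budget of the links leaving $S$, and put
$$u(S)=1-\log_p\big(1+b(\partial S)\big).$$
For $z\in\mathbb R^{\mathcal C}$, let $z_S$ be its restriction to the clients in $S$. The *escape region* of client $v$ is
$$\mathcal R_v=\big\{z\in\mathbb R^{\mathcal C}:\ \|z_S\|^2\ge u(S)\ \text{ for all } S\ni v\big\}.$$
Using Euclidean distances, define
$$d_v(\mu)=\operatorname{dist}(\mu,\mathcal R_v),\qquad \Phi(\mu)=\sum_{v\in\mathcal C}p^{-d_v(\mu)^2},\qquad \Delta(\mu)=\operatorname{dist}\Big(\mu,\ \mathbb R^{\mathcal C}\setminus\bigcup_v\mathcal R_v\Big).$$
With $\mu=\mu(\beta)$ as in (1), the two thresholds are
$$\beta_1=\inf\{\beta:\Phi(\mu)\ge1\},\qquad \beta_2=\inf\{\beta:\Phi(\mu)\ge\log p\ \text{ or }\ \Delta(\mu)^2>\log_ps_0\}.$$

**Theorem 1 (Main Results).** *Assume that:*

- *$|V|\le p^M$ and $\min_v n_v/(s_0\log p)\to\infty$* (Bounded Network Size);
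- *every link has $b_e\ge\log^3p$, and the links with $b_e\ge s_0\log^3p$ connect $V$* (Minimal Bandwidth);
- *$\min_v\mu_v(\beta_1)\ge1/M$* (Non-negligible SNR).

*For each fixed $\epsilon\in(0,1/2)$ there is $c>0$ such that the following hold for large $p$.*

- **(Almost full recovery)** *If $\beta\ge(1+\epsilon)\beta_1$, Algorithm 1 achieves $\mathbf{FP}=0$ and $\mathbf{TP}\ge(1-p^{-c})s_0$ with probability $1-o(1)$, uniformly in $\theta^*$. If $\beta\le(1-\epsilon)\beta_1$ and $\Sigma=I$, then for every protocol some admissible $\theta^*$ has*
$$\mathbb E\,\frac{\mathbf{TP}}{s_0(1+\mathbf{FP})}\le p^{-c}.$$

- **(Exact recovery)** *Suppose also that $b(\partial\{v\})\le p^{1-1/M}$ for every client* (Sublinear Bandwidth). *If $\beta\ge(1+\epsilon)\beta_2$, Algorithm 1 has $\mathbb P(\hat T=T)\to1$, uniformly in $\theta^*$. If $\beta\le(1-\epsilon)\beta_2$ and $\Sigma=I$, then every protocol has $\inf_{\theta^*}\mathbb P(\hat T=T)\to0$.*

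The thresholds are thus exact for $\Sigma=I$ and minimax over our class of covariances. The first and third assumptions correspond to those of [1], with the first slightly strengthened. The second provides, up to logarithmic factors, the bandwidth used to broadcast the answer.

The third assumption is automatic, for large $M$, when the $n_v$ are within constant factors of each other and $\sum_eb_e\le p^{1-a}$ for some fixed $a>0$. Indeed, the constraint $S=\{v\}$ gives $d_v^2\ge u(\{v\})-2\mu_v$. Hence $\Phi=O(p^{-a+2\max_v\mu_v})$, and $\max_v\mu_v(\beta_1)\ge a/2-o(1)$.

## III. The Proposed Algorithm

Each client first computes one score per feature. It runs the LASSO on $n_v^0=\lceil\sqrt{n_vs_0\log p}\rceil$ pilot samples and keeps the $s_0$ largest entries in magnitude, obtaining $\hat\theta_v$. On its remaining samples $(X,Y)$, it sets $\tilde X=X\Sigma^{-1}$ and
$$r_j=Y-X\hat\theta_v+\hat\theta_{v,j}\tilde X_j,\qquad Z_{v,j}=\langle\tilde X_j,r_j\rangle/\|r_j\|.\tag{2}$$

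Candidates then travel along routes. Put $k=16M^3$ and $m=\min(k,N)$. A *route from $v$* is a sequence of distinct clients $v=v_1,\dots,v_m$, together with simple paths $P_l$ from $v_l$ to $v_{l+1}$. Write $A_l=\{v_1,\dots,v_l\}$. For $A\subseteq\mathcal C$ and $v\in A$, define
$$\operatorname{cut}(A)=\min\{b(\partial S):S\cap\mathcal C=A\},\qquad \lambda_v(A)=\min\{\operatorname{cut}(B):v\in B\subseteq A\}.$$
The next lemma shows that all clients can use these rates at the same time.

**Lemma 1.** *There are distributions on the routes from each client such that, for every link $e$,*
$$\sum_{v\in\mathcal C}\mathbb E\sum_{l<m}\lambda_v(A_l)\,\mathbf 1\{e\in P_l\}\le8k^2b_e.$$

The decision levels are
$$\tau_v(A)=2\log\frac p{\lambda_v(A)}+\sqrt{\log p},\qquad \tau_*=2\log(pN)+\sqrt{\log p}.$$

> **Algorithm 1.**
>
> **Stage One.** Every client computes the scores (2).
>
> **Stage Two.** For each pair $(v,j)$, use public coins to draw an independent route from $v$, as in Lemma 1. Start a packet for feature $j$ at $v$, with total $0$.
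>
> 1. Client $v_l$ adds $\lfloor Z_{v_l,j}^2\rfloor$ to the total, which is capped at $p$.
> 2. If $l<m$, it forwards the packet along $P_l$ only when the total is at least $\tau_v(A_l)$.
> 3. If $l=m$, it accepts $j$ when the total is at least $\tau_*$.
>
> The accepted features form $\hat T$. Flood them over a spanning tree of links with $b_e\ge s_0\log^3p$. A node stops sending on a link before it exceeds half of that link's budget.

A packet consists of $(v,j,l)$ and the total, so it has $O(\log p)$ bits. The algorithm takes at most $(k+1)|V|$ rounds, and it never uses $\beta$.

## IV. Performance Analysis

We first organize the cuts into nested families. We then analyze the local scores, the link loads, and the probability that a causal feature is accepted. The converse comes last. Lemmas 1–4 are proved in the Appendix.

### A. Specific Notations

Vector inequalities and the positive part $y_+$ are coordinatewise, and $\mathbf 1$ is the all-ones vector. Constants depend only on $M$ and $\epsilon$. Chernoff's bound with parameter $(1-1/\log p)/2$ gives
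$$\mathbb P(\chi_l^2\ge x)=O\big((\log p)^{k/2}e^{-x/2}\big)\qquad\text{for } l\le k,\ x\le O(\log p).\tag{3}$$

**Lemma 2.** *For every vector $y$ and every $\zeta>0$,*
$$\|(y-\zeta\mathbf 1)_+\|\le(\|y_+\|-\zeta)_+.\tag{4}$$
*For $\mu\ge0$, we have $d_v(\mu)\le1$, and this distance is attained at some $z\ge\mu$. On nonnegative vectors, $\Phi$ and $\Delta$ are nondecreasing. If $\mu'\ge\mu+\zeta\mathbf 1$, then $d_v(\mu')\le(d_v(\mu)-\zeta)_+$.*

Note that $\beta_1\le\beta_2$, since $\Delta>0$ forces some $d_v=0$. A point outside all escape regions has all coordinates below $1$, so $\mu_v\le1+\Delta(\mu)$. Consequently,
$$1/M\le\mu_v(\beta_i)\le2,\qquad i=1,2.\tag{5}$$

Call a set $A$ of between $1$ and $k$ clients *extreme* if $\operatorname{cut}(B)>\operatorname{cut}(A)$ for every nonempty $B\subsetneq A$. Let $\hat A$ be an inclusion-minimal node set attaining $\operatorname{cut}(A)$. Put $\hat u(A)=u(\hat A)$ and $\eta=k\log_p2=o(1)$.

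**Lemma 3.** *(i) Two extreme sets $A,B$ are nested or disjoint. If they are disjoint, so are $\hat A$ and $\hat B$.*

*(ii) If $S$ contains client $v$ and at most $k$ clients in all, there is an extreme set $A$ with $v\in A\subseteq S$ and $\hat u(A)\ge u(S)-\eta$.*

Singletons are extreme, so the maximal extreme sets partition $\mathcal C$. We call them *blocks*. The extreme sets containing $v$ form a chain $\mathcal A_v$ inside the block of $v$. Call a vector $\nu\ge0$ *thick* if $\|\nu_A\|\ge1$ whenever $|A|>k$.

**Lemma 4.** *If $\nu$ is thick, $K$ is the block of $v$, and $z\in\mathbb R^K$, then*
$$d_v(\nu)^2\le\|z-\nu_K\|^2+\max_{A\in\mathcal A_v}\big(\hat u(A)-\|z_A\|^2\big)_++\eta.$$

### B. Analysis of Performance per Client

For achievability we may take $\beta=(1+\epsilon)\beta_i$, since $\beta$ is only a lower bound on the coefficients. Then (5) gives $\beta=o(\sigma)$.

**Lemma 5.** *(i) For $j\notin T$, the $Z_{v,j}$ are standard normal and independent over $v$.*

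*(ii) Given the pilot samples, the $Z_{v,j}$ with $j\notin T\cup\operatorname{supp}\hat\theta_v$ form a centered Gaussian vector. Its covariance is a principal submatrix of $\Sigma^{-1}$.*

*(iii) There are standard normal variables $G_{v,j}$, independent over $v$ for each $j$, such that with probability $1-o(1)$,*
$$|Z_{v,j}|\ge G_{v,j}+(1-o(1))\mu_v(\beta)\sqrt{2\log p}\qquad\text{for all }v\in\mathcal C,\ j\in T.$$

*Proof.* Condition on the pilot samples and put $h=\theta^*-\hat\theta_v$. In a single row, $\tilde x_j$ has variance $1$ and $\operatorname{Cov}(\tilde x_j,x_i)=\mathbf 1\{i=j\}$. The corresponding entry of $r_j$ equals
$$\theta_j^*\tilde x_j+\big(x^\top h-h_j\tilde x_j+\omega\big).$$
The bracket is independent of $\tilde x_j$, and its variance is at most $\sigma^2+M\|h\|^2$. If $j\notin T$, then $r_j$ is independent of $\tilde X_j$, which proves (i). For the indices in (ii), all $r_j$ equal $Xh+\omega$. This vector is independent of the corresponding columns of $\tilde X$ jointly, which proves (ii).

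For (iii), we use the standard LASSO bound [19, Theorems 7.13 and 7.16]. With regularization a sufficiently large multiple of $\sigma\sqrt{\log p/n_v^0}$, the squared error is $O(\sigma^2s_0\log p/n_v^0)=o(\sigma^2)$ with probability $1-O(p^{-M-1})$. Keeping the $s_0$ largest entries at most doubles the error norm.

On this event, the absolute correlation $\varrho$ between entries of $\tilde X_j$ and $r_j$ is at least $(1-o(1))\beta/\sigma$. Conditioning on $r_j$ gives
$$\operatorname{sign}(\theta_j^*)Z_{v,j}=\varrho\chi+\sqrt{1-\varrho^2}\,G_{v,j}\ge G_{v,j}+\varrho\big(\chi-|G_{v,j}|\big),$$
where $\chi^2$ is chi-squared with $n_v-n_v^0$ degrees of freedom. Since $n_v\gg\log p$, a union bound gives $\chi-|G_{v,j}|\ge(1-o(1))\sqrt{n_v}$ for all $v,j$. ∎

By (i) and (3), the expected number of accepted null packets is $O((\log p)^{k/2}e^{-\sqrt{\log p}/2})=o(1)$. Hence $\mathbf{FP}=0$ with probability $1-o(1)$.

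### C. Concentration of the Link Loads

We show that, with probability $1-o(1)$, no node has to stop sending. We use the following case of [18, Theorem 1(i)]. If $W_1,W_2,\dots$ are jointly centered Gaussian vectors, each with identity covariance, and their joint covariance is at most $MI$, then
$$\mathbb E\prod_jf_j(W_j)\le\prod_j\big(\mathbb Ef_j(W_j)^M\big)^{1/M}\qquad\text{for all }f_j\ge0.$$

Fix $v\in A\subseteq\mathcal C$ with $|A|<m$. Let $F$ count the features with $\sum_{w\in A}Z_{w,j}^2\ge\tau_v(A)$, and put $q=\mathbb P(\chi^2_{|A|}\ge\tau_v(A))$. Condition on the pilot samples. Set aside the at most $(k+1)s_0$ features that lie in $T$ or in some $\operatorname{supp}\hat\theta_w$ with $w\in A$. By Lemma 5(ii) and the inequality above, the count $F'$ of the others satisfies $\mathbb Ee^{F'}\le\exp(e^Mpq)$.

There are $p^{O(1)}$ pairs $(v,A)$. Thus, with probability $1-o(1)$, all of them satisfy
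$$F\le(k+1)s_0+e^Mpq+O(\log p)=O\big(\lambda_v(A)/\log^2p\big).$$
The last step uses (3) and $\lambda_v(A)\ge s_0\log^3p$.

Now condition on such data. By Lemma 1, the expected number of packets crossing $e$ is $O(b_e/\log^2p)$. This number is a sum of independent contributions in $[0,k]$, one for each pair $(v,j)$. By Chernoff's bound, it is $O(b_e/\log^2p+\log p)$ on all links, with probability $1-o(1)$. The packets therefore use $o(b_e)$ bits. When $\mathbf{FP}=0$, the final flooding uses $O(s_0\log p)=o(b_e)$ bits on each tree link.

### D. Analysis of Consensus along the Routes

Put $\mu=\mu((1+\epsilon/2)\beta_i)$ and $\zeta=\epsilon/(8M)$. By monotonicity, $\mu$ satisfies the condition that defines $\beta_i$. Fix $j\in T$ and write
$$z_v=\frac{|Z_{v,j}|}{\sqrt{2\log p}},\qquad g_v=\frac{G_{v,j}}{\sqrt{2\log p}},\qquad \xi=\mu+2\zeta\mathbf 1+g.$$
On the event of Lemma 5(iii), $z\ge\xi+\zeta\mathbf 1$. Say that a block $K$ *fires* if some $v\in K$ satisfies
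$$\xi_v\ge0\qquad\text{and}\qquad\|(\xi_+)_A\|^2\ge\hat u(A)\ \text{ for all }A\in\mathcal A_v.$$
Different blocks fire independently.

*A firing block leads to acceptance.* For such a $v$, we have $\|z_A\|^2\ge\hat u(A)+\zeta^2$ for all $A\in\mathcal A_v$. By Lemma 3(ii), $\|z_S\|^2\ge u(S)+\zeta^2-\eta$ for every $S\ni v$ with at most $k$ clients. So the packet $(v,j)$ is forwarded at every step, whatever its route. If $N\le k$, taking $S=V$ shows that it is accepted.

If $N>k$, let $B$ be the set of $k$ clients on its route. Then
$$\|z_B\|\ge k^{-1/2}\sum_{w\in B}z_w\ge4\sqrt M+k^{-1/2}\sum_{w\in B}g_w.$$
The right side exceeds $2\sqrt M$ except with probability $p^{-4M}$. In that case $\sum_{w\in B}Z_{w,j}^2\ge8M\log p\ge\tau_*+k$. A union bound covers all $Ns_0$ causal packets.

It remains to bound the probability $\pi$ that no block fires.

*A bound through $\Phi$.* Let $d_K=\min_{v\in K}d_v(\mu)$. Let $\mu+a$, with $a\ge0$, be the corresponding nearest point. The block fires whenever $g_w\ge a_w-2\zeta$ for all $w\in K$.

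If $d_K\le\zeta$, this fails with probability at most $kp^{-\zeta^2}$. If $d_K>\zeta$, then by (4) it holds with probability at least
$$p^{-(d_K-2\zeta)_+^2-o(1)}\ge p^{-d_K^2+\zeta^2/2}.$$
In both cases, $-\log\mathbb P(K\text{ does not fire})\ge\frac12\zeta^2p^{-d_K^2}\log p$. Blocks have at most $k$ clients, so
$$\pi\le p^{-\zeta^2\Phi(\mu)/(2k)}.\tag{6}$$
When $\Phi(\mu)\ge1$, Markov's inequality gives almost full recovery. When $\Phi(\mu)\ge\log p$, a union bound over $T$ gives exact recovery.

*A bound through $\Delta$.* Assume Sublinear Bandwidth, so that $\hat u(A)\ge1/(2M)$ whenever $|A|\le k$. Suppose that $\Delta(\mu)^2>\log_ps_0$. Let $\mathcal B_K$ consist of the nonnegative $y\in\mathbb R^K$ such that every $v\in K$ has some $A\in\mathcal A_v$ with $\|y_A\|^2<\hat u(A)$. This set contains $0$ and is closed under lowering coordinates toward $0$.

Put $\Delta_K=\operatorname{dist}(\mu_K,\mathcal B_K)$. A concatenation of points of the sets $\mathcal B_K$ lies outside all escape regions. Hence $\sum_K\Delta_K^2\ge\Delta(\mu)^2>0$.

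If $K$ does not fire, then $(\xi_+)_K\in\mathcal B_K$, because $\xi_v<0$ already violates the constraint for $\{v\}$. Thus $\|(-g_K-2\zeta\mathbf 1)_+\|\ge\Delta_K$. When $\Delta_K>0$, (4) gives $\|g_K\|\ge\Delta_K+2\zeta$. By (3), this has probability at most $p^{-\Delta_K^2-\zeta^2}$. Multiplying over these blocks,
$$\pi\le p^{-\Delta(\mu)^2-\zeta^2}\le p^{-\zeta^2}/s_0.$$
A union bound over $T$ completes the achievability part of Theorem 1.

### E. Converse for Arbitrary Protocols

For exact recovery, we need a converse in which one coefficient may differ between clients.

**Theorem 2.** *Let $\Sigma=I$, assume Bounded Network Size, and let $\nu\in[0,2]^{\mathcal C}$ be thick. Draw $T$ uniformly, and then draw $J$ uniformly from $T$. Give $J$ the coefficient $\sigma\nu_v\sqrt{2\log p/n_v}$ at client $v$, and give the rest of $T$ the coefficient $\beta$. Then every protocol satisfies*
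$$\mathbb E\,\frac{\mathbf 1\{J\in\hat T\}}{1+\mathbf{FP}}\le p^{o(1)}\big(\Phi(\nu)+p^{-1}\big).$$

*Proof.* **Step 1: one unknown feature.** Fix and reveal $T_0=T\setminus\{J\}$. Then $J$ is uniform over $p'\ge p/2$ indices. Let $\hat J$ be a uniform element of $\hat T\setminus T_0$, or a failure symbol if that set is empty. The quantity to be bounded equals $\mathbb P(\hat J=J)$. Attach a new relay to the output node, and have $\hat J$ sent to it.

Let $y_v$ be the response after subtracting the contribution of $T_0$, scaled to unit variance. The columns in $T_0$ can be treated as private coins. Let $P_j$ be the law given $J=j$. Under $P_j$, column $j$ has correlation $\rho_v=o(1)$ with $y_v$, where $n_v\rho_v^2=(2\nu_v^2+o(1))\log p$. Let $P_0$ be the law under which all columns and all $y_v$ are independent standard Gaussian vectors.

Let $\Xi$ consist of all the $y_v$ and the public coins. It has the same law under all these measures, and the clients' data are independent given $\Xi$.

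**Step 2: one cut.** Fix $j$ and $\Xi$, and let $x=(x_v)$ be a possible value of column $j$. For $A\subseteq\mathcal C$, let $Q_A^x$ be the law of the execution when column $j$ is set to $x_v$ at each $v\in A$ and all other data follow $P_0$. Let $\Pi_A$ be the transcript on the links leaving $\hat A$. With $H^2(P,Q)=\sum(\sqrt P-\sqrt Q)^2$, define
$$h_A(x_A)=H^2\big(Q_A^x(\Pi_A\in\cdot),\,Q_\emptyset(\Pi_A\in\cdot)\big)\le2.$$

Each bit on a link is described by its round, direction and value. Thus $\Pi_A$, including the new link, has entropy $O((1+\operatorname{cut}(A))\log p)$. Since $H^2$ is at most the Kullback–Leibler divergence, $\mathbb E_0h_A\le I_0(X_{A,j};\Pi_A\mid\Xi)$. The columns are independent under $P_0$, so these informations sum over $j$ to at most the entropy of $\Pi_A$. Therefore
$$\frac1{p'}\sum_j\mathbb E_0h_A\le p^{-\hat u(A)+o(1)}.\tag{7}$$

**Step 3: a partition that depends on $x$.** For each $v$, choose a set in $\mathcal A_v$ that minimizes $h_A(x_A)$. Let $B_1,\dots,B_r$ be the maximal chosen sets. By Lemma 3(i), they partition $\mathcal C$, and the node sets $\hat B_i$ are disjoint. The remaining nodes hold no data.

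Let $\Pi$ be the joint transcript on all links leaving the sets $\hat B_i$. A given value of $\Pi$ occurs exactly when each part, fed the incoming messages of that value, produces its outgoing messages. Its probability is therefore a product with one factor per part.

We use [7, Lemma 2], which follows from [8, Theorem 7]. It states that if probability measures $(R_a)_{a\in\{0,1\}^r}$ have the form $R_a(t)=\prod_if_i(t,a_i)$, then
$$H^2(R_{\mathbf 1},R_{\mathbf 0})\le C_0\sum_iH^2(R_{e_i},R_{\mathbf 0})$$
for an absolute constant $C_0$. Let $a_i$ indicate whether column $j$ is set to $x$ on $B_i$. Changing $a_i$ changes a factor that depends on $\Pi$ only through $\Pi_{B_i}$. So the $i$th term equals $h_{B_i}$. The conditional law of $\hat J$ given $\Pi$ does not depend on $a$. Using $P(F)\le2Q(F)+2H^2(P,Q)$, we obtain, for every $x$,
$$Q_{\mathcal C}^x(\hat J=j)\le2Q_\emptyset(\hat J=j)+2C_0\sum_v\min_{A\in\mathcal A_v}h_A(x_A).\tag{8}$$

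**Step 4: integrating over $x$.** Put $z_w=\langle x_w,y_w\rangle/(\|y_w\|\sqrt{2\log p})$. Call client $w$ *typical* if $|z_w|\le C_1$ and both $\|x_w\|^2$ and $\|y_w\|^2$ are within $C_1\sqrt{n_w\log p}$ of $n_w$. For a large constant $C_1$, all clients are typical with $P_j$-probability at least $1-1/p$. At a typical client, the likelihood ratio $L_w$ of $P_j$ to $P_0$ satisfies
$$\log L_w=-\frac{n_w}2\log(1-\rho_w^2)+\frac{2\rho_w\langle x_w,y_w\rangle-\rho_w^2(\|x_w\|^2+\|y_w\|^2)}{2(1-\rho_w^2)},$$
and hence $L_w=p^{z_w^2-(z_w-\nu_w)^2+o(1)}$.

Fix $v$ and its block $K$. Divide $[-C_1,C_1]^K$ into $p^{o(1)}$ cubes of side at most $1/\log p$. Consider a cube with center $\bar z$. Let $F$ be the event that all clients of $K$ are typical and that $z_K$ lies in this cube.

Under $P_0$ and given $\Xi$, the $z_w$ are independent $\mathcal N(0,1/(2\log p))$ variables. Also, $h_A$ is independent of the column entries outside $A$. Changing measure on $K$ gives, for $A\in\mathcal A_v$,
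$$\mathbb E_j[h_A\mathbf 1_F]\le p^{\|\bar z\|^2-\|\bar z-\nu_K\|^2+o(1)}\cdot p^{-\|\bar z_{K\setminus A}\|^2}\cdot\mathbb E_0h_A.$$
In the same way, $P_j(F)\le p^{-\|\bar z-\nu_K\|^2+o(1)}$. Average over $j$, apply (7), and take the best of these bounds:
$$\frac1{p'}\sum_j\mathbb E_j\Big[\mathbf 1_F\min_{A\in\mathcal A_v}h_A\Big]\le p^{-\|\bar z-\nu_K\|^2-\max_{A\in\mathcal A_v}(\hat u(A)-\|\bar z_A\|^2)_++o(1)}.$$
By Lemma 4, this is at most $p^{-d_v(\nu)^2+o(1)}$, uniformly in $v$ and in the cube. Summing over cubes and clients bounds the second term of (8). The first term averages to at most $2/p'$. ∎

We now finish the proof of Theorem 1. We may take $\beta=(1-\epsilon)\beta_i$, with $T$ uniform and all nonzero coefficients equal to $\beta$. Put $\mu=\mu(\beta)$, $\bar\mu=\mu((1-\epsilon/2)\beta_i)$ and $\zeta=\epsilon/(2M)$. By (5), $\mu$ is thick and $\bar\mu\ge\mu+\zeta\mathbf 1$. Lemma 2 gives
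$$d_v(\bar\mu)>0\quad\Longrightarrow\quad d_v(\mu)\ge d_v(\bar\mu)+\zeta.\tag{9}$$

*Almost full recovery.* Here $\Phi(\bar\mu)<1$, so every $d_v(\bar\mu)$ is positive. By (9), $\Phi(\mu)\le p^{-\zeta^2}$. Apply Theorem 2 with $\nu=\mu$. Given $T$, the index $J$ is then independent of the data. So the left side of Theorem 2 equals $\mathbb E[\mathbf{TP}/(s_0(1+\mathbf{FP}))]$.

*Exact recovery.* Here $\Phi(\bar\mu)<\log p$ and $\Delta(\bar\mu)^2\le\log_ps_0\le1$. We weaken one causal feature until it cannot be found, and then show that the change is hard to notice.

Taking a limit of points outside the escape regions gives a vector $0\le z\le\bar\mu$ with $\|\bar\mu-z\|^2\le\log_ps_0$. Each client $v$ lies in some $S$ with $\|z_S\|^2\le u(S)$. Such a set has $\|\bar\mu_S\|\le2$, so $A=S\cap\mathcal C$ has at most $k$ elements. Hence $\|z_A\|^2\le\hat u(A)$ and $\hat u(A)\ge1/(2M)$.

Put $\vartheta=(1-\epsilon)/(1-\epsilon/2)<1$ and $\nu=\vartheta z$. Then $\nu\le\vartheta\bar\mu=\mu$. The vector $\nu$ is thick, because $\|\nu_B\|\ge\sqrt k/(2M)-1\ge1$ when $|B|>k$. The constraint for $\hat A$ gives $d_v(\nu)\ge(1-\vartheta)/\sqrt{2M}$ for every $v$. Together with (9), this yields $d_v(\nu)^2\ge d_v(\bar\mu)^2+3c$ for all $v$ and some $c>0$. Therefore $\Phi(\nu)\le p^{-3c}\log p$. By Theorem 2, $\mathbb P(\hat T=T)\le p^{-2c}$ in the weakened model, after decreasing $c$ if necessary.

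To compare the two models, condition on $T$ and on the designs. With probability $1-o(1)$, every client has
$$\|X_{v,T}\|_{\rm op}^2\le n_v^+:=\big(\sqrt{n_v}+\sqrt{s_0}+2\sqrt{M\log p}\big)^2=(1+o(1))n_v.$$
Let $\theta_v\in\mathbb R^T$ be the coefficients at client $v$. On this event, $Y_v$ can be generated from $W_v\sim\mathcal N(\theta_v,\sigma^2I/n_v^+)$. To do so, add to $X_{v,T}W_v$ independent Gaussian noise of covariance $\sigma^2(I-X_{v,T}X_{v,T}^\top/n_v^+)$. This procedure is the same in both models.

The likelihood ratio of $(W_v)$ in the weakened model to the original one is
$$\Lambda=\frac1{s_0}\sum_{j\in T}e^{aG_j-a^2/2},\qquad a^2=(2+o(1))\|\mu-\nu\|^2\log p\le(2\vartheta^2+o(1))\log s_0.$$
In the original model the $G_j$ are i.i.d. standard normal. We claim that $\Lambda\ge p^{-c}$ with probability $1-o(1)$. If $s_0\le\log p$, a single term suffices. Otherwise put $q=\mathbb P(G_j\ge a)$. Then $s_0q\to\infty$, so at least $s_0q/2$ of the $G_j$ exceed $a$ with probability $1-o(1)$. This gives $\Lambda\ge\frac12qe^{a^2/2}=\Omega(1/\sqrt{\log p})$.

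In the original model, therefore, $\mathbb P(\hat T=T)\le o(1)+p^{c}p^{-2c}\to0$. This completes the proof of Theorem 1. ∎

## V. Explicit Examples

We first give a closed form for $d_v$. Plot the origin and the points $(\hat u(A),\|\mu_A\|^2)$ for those $A\in\mathcal A_v$ with $\hat u(A)>0$. Both coordinates increase along the chain. Let the edges of the lower convex hull have widths $x_l$ and heights $y_l$.

**Corollary 1.** *For thick $\mu$ with positive entries,*
$$d_v(\mu)^2=\sum_l\big(\sqrt{x_l}-\sqrt{y_l}\big)_+^2+o(1).$$

*Proof.* Let $D_l$ be the set of clients added along edge $l$. Multiply $\mu$ by $\max\{1,\sqrt{x_l/y_l}\}$ on $D_l$. All plotted points lie on or above the hull, so the resulting vector satisfies every constraint in $\mathcal A_v$. Lemma 4 gives the upper bound.

For the lower bound, put $t_l=(1-\sqrt{y_l/x_l})_+$, which is nonincreasing in $l$. On $D_l$, use $(z-\mu)^2\ge t_lz^2-\frac{t_l}{1-t_l}\mu^2$. For $z\in\mathcal R_v$, summation by parts gives $\sum_lt_l\|z_{D_l}\|^2\ge\sum_lt_lx_l$. Hence $\|z-\mu\|^2\ge\sum_l\big(t_lx_l-\frac{t_l}{1-t_l}y_l\big)$, which is the stated sum. ∎

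The examples below are under the assumptions of Theorem 1. By Lemma 2, a uniform $o(1)$ error in $d_v$ changes $\beta_1$ only by a factor $1+o(1)$.

### A. Uniformly Slow Links

Suppose that every node is a client and that every link has $p^{o(1)}$ bits. If $v\in A$ and $|A|\le k$, then $1+\operatorname{cut}(A)\ge\deg(v)/k$. So only the constraint for $\{v\}$ matters, and
$$d_v=\Big(\sqrt{(1-\log_p\deg v)_+}-\mu_v\Big)_++o(1).$$
The topology enters only through the degrees. The same calculation applies to the clients of a star whose server holds no data. This gives the last two rows of Table I. In particular, a ring has the same threshold as a star.

### B. Few Clients

Let $N=p^{o(1)}$, and let $n(S)$ be the number of samples in $S$. We have $\Phi\ge1$ once some $d_v$ vanishes. At any fixed fraction of that signal level, (9) gives $\Phi\to0$. Hence
$$\beta_1^2=(2+o(1))\,\sigma^2\,\min_{v\in\mathcal C}\ \max_{S\ni v}\ \frac{\log\big(p/(1+b(\partial S))\big)}{n(S)}.$$
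So the network attains the centralized threshold exactly when some client has $1+b(\partial S)\ge p^{1-n(S)/n(V)-o(1)}$ for all $S$ containing it.

For the clique in Table I, the union of the escape regions is $\{z:\|z\|\ge1,\ \max_vz_v^2\ge1-\kappa+o(1)\}$. With common value $\mu$, this gives
$$\Delta=\sqrt g\,\big(\mu-\max\{g^{-1/2},\sqrt{1-\kappa}\}\big)_++o(1),$$
which yields the second row.

### C. Two-Tier Networks

Take $p^\alpha$ sites, with $0<\alpha<1$. Each site is a clique of $g\ge2$ clients with $p^\kappa$ bits per link, where $g$ is fixed and $0<\kappa<1$. Every client also has a link of $p^{o(1)}$ bits to a server. All sample sizes are equal. The plotted points are $(1-\kappa,\mu^2)$ and $(1,g\mu^2)$, up to $o(1)$. The critical $\mu$ therefore solves
$$\alpha=\begin{cases}(1-\sqrt g\,\mu)_+^2,&\kappa\ge1-1/g,\\[2pt] (\sqrt{1-\kappa}-\mu)_+^2+(\sqrt\kappa-\sqrt{g-1}\,\mu)_+^2,&\kappa<1-1/g.\end{cases}$$
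A site performs as well as one machine holding all of its data precisely when $\kappa\ge1-1/g$.

Below that bandwidth, both cuts can matter at once. Take $g\ge3$ and $\kappa=1/g$, and let $\alpha\to1$. The critical $\mu$ is asymptotically at least $(1-\alpha)/4$. The cut around a site alone gives only $(1-\alpha)/(2\sqrt g)$, and the cut around a client alone gives no positive bound. Keeping one cut per client can thus underestimate the threshold by an arbitrarily large factor.

## VI. Conclusion

We have determined the thresholds for almost full and exact feature selection on arbitrary networks with per-link bit budgets. They are governed by the distance from the vector of local signal strengths to regions defined by nested cuts. One forwarding rule attains both thresholds without knowing the signal strength, and no further interaction or coding improves their constants.

The theorem does not cover clients whose normalized signal vanishes or clients with only $O(s_0\log p)$ samples. Directed links, and the exact threshold for a specific covariance other than the identity, also remain open.

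## Appendix: Proof of Lemmas

*Proof of Lemma 1.* The achievable vectors of expected loads form a polytope. By the separating hyperplane theorem, it suffices to find, for any link lengths $\ell_e\ge0$, deterministic routes with
$$\sum_v\sum_{l<m}\lambda_v(A_l)\,\ell(P_l)\le8k^2\sum_eb_e\ell_e.$$

For each $v$, list its $m$ nearest clients in order of shortest-path distance, starting with $v$. Join consecutive clients by shortest paths. Let $r_l$ be the distance from $v$ to $v_{l+1}$, so that $\ell(P_l)\le2r_l$. Let $R_v$ be the distance from $v$ to $v_m$.

For $r<r_l$, the closed ball $B(v,r)$ contains $v$ and no client outside $A_l$. Hence $b(\partial B(v,r))\ge\lambda_v(A_l)$. Integrating over $r<r_l/2$ and summing over $l$,
$$\sum_{l<m}\lambda_v(A_l)\,\ell(P_l)\le4k\int_0^{R_v/2}b(\partial B(v,r))\,dr.$$
Link $e$ contributes at most $b_e\ell_e$ to this integral. It contributes only if one of its endpoints is at distance less than $R_v/2$ from $v$.

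A given node is that close to at most $k$ clients. To see this, take the one with the largest $R_v$ among them. All the others are at distance less than $R_v$ from it, and fewer than $m$ clients have that property. So each link contributes for at most $2k$ clients, which gives the bound. ∎

*Proof of Lemma 2.* Let $w=(y-\zeta\mathbf 1)_+$. If $w\ne0$, then
$$\|y_+\|^2\ge\|w\|^2+2\zeta\|w\|_1+\zeta^2\ge(\|w\|+\zeta)^2.$$
This proves (4). Each $\mathcal R_v$ is preserved by changing signs and by increasing absolute values of coordinates. Therefore, for $\mu\ge0$,
$$d_v(\mu)=\min_{0\le z\in\mathcal R_v}\|(z-\mu)_+\|,\qquad\Delta(\mu)=\inf_{0\le z\notin\bigcup_v\mathcal R_v}\|(\mu-z)_+\|,$$
and a nearest point of $\mathcal R_v$ can be taken above $\mu$. Monotonicity follows, and (4) gives the last claim. Finally, every $z$ with $z_v\ge1$ lies in $\mathcal R_v$, so $d_v\le1$. ∎

*Proof of Lemma 3.* Checking one link at a time gives
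$$b(\partial(S\setminus S'))+b(\partial(S'\setminus S))\le b(\partial S)+b(\partial S').\tag{10}$$

(i) Apply (10) to $\hat A$ and $\hat B$. It gives
$$\operatorname{cut}(A\setminus B)+\operatorname{cut}(B\setminus A)\le\operatorname{cut}(A)+\operatorname{cut}(B).$$
If $A$ and $B$ intersect without being nested, this contradicts extremeness. If they are disjoint, then $\hat A\setminus\hat B$ and $\hat B\setminus\hat A$ have client sets $A$ and $B$. By (10), both attain the respective minimum cuts. Minimality forces $\hat A\cap\hat B=\emptyset$.

(ii) Start from $A=S\cap\mathcal C$. If $A$ is not extreme, some nonempty $B\subsetneq A$ has $\operatorname{cut}(B)\le\operatorname{cut}(A)$. By (10), $\operatorname{cut}(A\setminus B)\le2\operatorname{cut}(A)$. Replace $A$ by whichever of $B$ and $A\setminus B$ contains $v$. After fewer than $k$ steps, $A$ is extreme and $\operatorname{cut}(A)\le2^kb(\partial S)$. ∎

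*Proof of Lemma 4.* Let $t$ be the maximum in the statement. Put $z'_w=\max(|z_w|,\nu_w)$ on $K$ and $z'_w=\nu_w$ elsewhere. Then $\|z'-\nu\|\le\|z-\nu_K\|$.

Now increase $(z'_v)^2$ by $t+\eta$. This increases $\|z'-\nu\|^2$ by at most $t+\eta$, and it makes $\|z'_A\|^2\ge\hat u(A)+\eta$ for all $A\in\mathcal A_v$. By Lemma 3(ii), $z'$ satisfies the constraint of every $S\ni v$ with at most $k$ clients. The remaining constraints hold because $z'\ge\nu$ and $\nu$ is thick. Hence $z'\in\mathcal R_v$. ∎
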